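# How many sets of characteristic events do observable operator models need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** An observable operator model (OOM) becomes interpretable once characteristic events have been chosen, but events that suit one process may fail for another. This article asks how many sets of events must be fixed in advance so that every stationary process of dimension $m$ over $s\ge 2$ letters is served by one of them. For ergodic processes and $m>40$, the number is of order $sm^2$. Without ergodicity, it is $\exp((1+o(1))\,m/\log_s m)$ for fixed $s$ and $m\to\infty$. For a compact family of ergodic processes of equal dimension, the number is a topological invariant: a single set suffices exactly when the family admits a continuous choice of minimal OOMs.

**Zusammenfassung:** Wie viele Sätze charakteristischer Ereignisse muss man vorab festlegen, damit zu jedem stationären Prozess der Dimension $m$ über $s\ge2$ Zeichen einer von ihnen passt? Für ergodische Prozesse und $m>40$ hat die Anzahl die Größenordnung $sm^2$. Ohne Ergodizität beträgt sie $\exp((1+o(1))\,m/\log_s m)$ bei festem $s$ und $m\to\infty$. Für eine kompakte Familie ergodischer Prozesse gleicher Dimension genügt ein Satz genau dann, wenn sich minimale OOMs stetig wählen lassen.

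## 1 Introduction

This article takes up a question left by Jaeger's construction of interpretable OOMs [1]. He proves that each finite-dimensional process has characteristic events, and argues informally that a random partition of the words of some length will usually provide them. Once the events are fixed, he uses the resulting models in place of a normal form, both to compare processes and to learn an unknown one. Both uses call for events that fit more than one process. When do such events exist, and how many alternatives are needed when they do not?

All processes below are stationary and have dimension exactly $m\ge2$ over an alphabet of $s\geq 2$ letters. Section 2 fixes the terms. In section 3, I show that a compact family of ergodic processes has common characteristic events if and only if minimal OOMs for its members can be chosen continuously (prop. 3).

Sections 4 and 5 concern the least number $N(\mathrm{Erg})$ of sets of events which together serve all ergodic processes. They establish

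$$\frac{(s-1)\,m\,(m-40)}{100}\;<\;N(\mathrm{Erg})\;\le\;(s-1)m^2+1 .$$

The upper bound is attained with words of length $O(sm^4\log(sm))$. For the processes without atoms, that many uniformly random partitions suffice with high probability (prop. 6). The lower bound permits words of any length and already holds for hidden Markov processes (prop. 7).

Section 6 shows that without ergodicity the number grows to $\exp((1+o(1))\,m/\log_s m)$ for fixed $s$ (prop. 9). Section 7 discusses earlier work and what remains open.

## 2 Covering a family of processes

Let $|\Sigma|=s$ and $\Omega=\Sigma^{\mathbb N}$. A *process* is a shift-invariant probability measure $P$ on $\Omega$.

Let $\nu$ be a finite signed measure on $\Omega$. We write $\nu[u]$ for the mass of the cylinder of sequences beginning with the word $u$. For $A\subseteq\Sigma^k$ we put $\nu[A]=\sum_{u\in A}\nu[u]$, and we put $\sigma\nu=\nu(\Omega)$. The measure $t_u\nu$ is defined by $(t_u\nu)(B)=\nu(uB)$, so that $t_{uv}=t_vt_u$.

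The *state space* of $P$ is
$$E_P=\operatorname{span}\{t_uP\mid u\in\Sigma^*\},$$
and its dimension is the *dimension of the process*. Let $\mathrm{Stat}$ be the set of processes of dimension $m$, and $\mathrm{Erg}$ the subset of ergodic ones.

An $m$-dimensional OOM of $P\in\mathrm{Stat}$ consists of $m\times m$ matrices $\tau_a$ and a vector $x_0$ with
$$\sigma\sum_{a\in\Sigma}\tau_a=\sigma,\qquad P[w]=\sigma\tau_wx_0 .$$
Here $\sigma=(1,\dots,1)$ and $\tau_{a_1\dots a_k}=\tau_{a_k}\cdots\tau_{a_1}$. Such an OOM amounts to a basis of $E_P$ consisting of measures of mass 1. The vector $x$ stands for the measure $w\mapsto\sigma\tau_wx$, and $\tau_a$ represents $t_a$.

**Definition 1** *A* partition *is a map $\pi:\Sigma^k\to\{1,\dots,m\}$, for any $k$. Its events are $A_j=\pi^{-1}(j)$. It is* characteristic *for $P\in\mathrm{Stat}$ if*
$$\nu\mapsto(\nu[A_1],\dots,\nu[A_m])$$
*is injective on $E_P$. A list of partitions* covers *$K\subseteq\mathrm{Stat}$ if each $P\in K$ has a characteristic partition in the list. The least size of such a list is $N(K)$.*

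The conditional laws of the future span $E_P$, so "characteristic" has the meaning given in def. 1 of [1]. Taking $\nu[A_1],\dots,\nu[A_m]$ as coordinates on $E_P$ gives the interpretable OOM.

We need three elementary facts, of which the first is classical.

**Proposition 1** *Let $P\in\mathrm{Stat}$.*

1. *Each $\nu\in E_P$ is determined by its values on $\Sigma^{m-1}$.*
2. *$0\le t_uP\le P$ for every word $u$.*
3. *The set $Z_P$ of atoms of $P$ is a union of periodic orbits, and*
$$E_P=\operatorname{span}\{\delta_\omega\mid\omega\in Z_P\}\oplus F_P,$$
*where $F_P$ consists of the atomless members of $E_P$. In particular, $|Z_P|\le m$.*

**Proof.** (1) Let $W_i$ be the space of $\nu\in E_P$ vanishing on all words of length $i$. These spaces decrease to $\{0\}$, and $\dim W_0=m-1$. Since $W_{i+1}=\{\nu\in E_P\mid t_a\nu\in W_i\text{ for all }a\}$, the sequence is constant as soon as two consecutive terms agree. Hence $W_{m-1}=\{0\}$.

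(2) By stationarity, $\sum_{u\in\Sigma^i}t_uP=P$.

(3) By stationarity, the mass of an atom cannot decrease under the shift. Its forward orbit is therefore finite and ends in a cycle. On that cycle all masses are equal, so no atom can enter it from outside. Thus every atom has the form $\omega=u^\infty$.

The measures $t_{u^i}P$ converge in total variation to $P\{\omega\}\delta_\omega$. Since $E_P$ has finite dimension, $\delta_\omega\in E_P$. By (2), members of $E_P$ have no atoms outside $Z_P$, which gives the decomposition. □

An ergodic process with an atom is uniform on a single orbit, whose period must be $m$. I call such a process *cyclic*. There are finitely many of them.

We give $\mathrm{Stat}$ the topology of convergence of all word probabilities. If $t_{u_1}P,\dots,t_{u_m}P$ is a basis of $E_P$, then the same words give a basis at all nearby processes. These local bases make the spaces $E_P$ into a vector bundle $\mathcal E$ over $\mathrm{Stat}$, on which every evaluation $\nu\mapsto\nu[w]$ is continuous.

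**Definition 2** *A* continuous normal form *on $K\subseteq\mathrm{Stat}$ is a continuous map assigning to each $P\in K$ an $m$-dimensional OOM of $P$.*

Such a map exists exactly when the subbundle $\ker\sigma\subset\mathcal E$ is trivial over $K$. Indeed, a basis $\mu_1,\dots,\mu_{m-1}$ of $\ker\sigma$ yields the basis $P,P+\mu_1,\dots,P+\mu_{m-1}$ of mass 1. Taking differences reverses this step.

A given partition is characteristic on an open subset of $\mathrm{Stat}$, and there its interpretable OOMs form a continuous normal form. This restricts what one partition can do, even in the lowest dimension:

**Proposition 2** *For $m=2$, $N(\mathrm{Erg})=N(\mathrm{Stat})=s-1$.*

**Proof.** By prop. 1(1), a nonzero $\nu\in E_P$ of mass 0 has $\nu[a]\neq0$ for at least two letters $a$. So any $s-1$ of the partitions $(\{a\},\Sigma\setminus\{a\})$ cover $\mathrm{Stat}$.

Conversely, for a unit vector $x\in\mathbb R^\Sigma$ with sum 0, let $P_x$ be the stationary Markov chain with transition probabilities $(1+x_ax_b/2)/s$. It is ergodic, and its state space has the basis $P_x$ and
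$$\nu_x=\sum_ax_a\,P_x(\,\cdot\mid X_1=a).$$
Now $P_{-x}=P_x$ and $\nu_{-x}=-\nu_x$. For each partition, $x\mapsto\nu_x[A_1]$ is therefore a continuous odd function on the sphere $S^{s-2}$. By the Borsuk–Ulam theorem, any $s-2$ such functions have a common zero $x$. Since $\sigma\nu_x=0$, none of those partitions is characteristic for $P_x$. □

For $s=3$ this is a closed loop of Markov chains along which every partition fails somewhere, however long its words are.

## 3 From continuous normal forms to characteristic events

A continuous normal form may change its coordinates freely from one process to the next, whereas characteristic events are fixed sets of words. For compact ergodic families, this extra freedom turns out to be worth nothing. The reason is that a long word reveals which process produced it, so its label can be adapted to that process.

**Proposition 3** *Let $K\subseteq\mathrm{Erg}$ be compact and nonempty. Then $N(K)$ is the least number of relatively open sets which cover $K$ and each carry a continuous normal form. In particular, $K$ has common characteristic events if and only if it has a continuous normal form.*

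**Proof.** We have seen that a covering list provides such open sets. Conversely, a finite open cover of $K$ can be shrunk to a cover by compact sets. It therefore suffices to find one partition for a compact $K$ with a continuous normal form $(\tau_a(P))$.

Write $\nu_{P,x}[w]=\sigma\tau_w(P)x$. Let
$$O_P:\mathbb R^m\to\mathbb R^{\Sigma^{m-1}},\qquad O_Px=(\nu_{P,x}[u])_u .$$
This map is injective and depends continuously on $P$. By prop. 1(2), local bases and compactness, there is a constant $c_1$ such that
$$|\nu_{P,e_i}|\le c_1P\qquad(P\in K,\ i=1,\dots,m). \tag{1}$$

A *soft partition* $g$ assigns a probability vector in $\mathbb R^m$ to each word of some fixed length. Ordinary partitions are the case where all these vectors are unit vectors. Define a matrix $R(P,g)$ by
$$R(P,g)\,x=\sum_w g(w)\,\nu_{P,x}[w].$$
Since $\sigma R=\sigma$, it preserves $H=\ker\sigma\subset\mathbb R^m$ and has the same determinant as its restriction $R_0$ to $H$. We seek a partition $\pi$ such that $R(P,\pi)$ is regular throughout $K$.

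*Step 1: a continuous family of soft partitions.* We construct soft partitions $g_P$ of $\Sigma^{m-1}$, continuous in $P$, such that $R(P,g_P)$ is regular. Near each cyclic process they will coincide with a fixed ordinary partition.

Let $C\in K$ be cyclic. By prop. 1(1), its $m$ atoms have distinct prefixes of length $m-1$. Choose a partition $\pi_C$ of $\Sigma^{m-1}$ giving these prefixes distinct labels. After exchanging two labels if necessary, $\det R_0(C,\pi_C)>0$.

The matrices of positive determinant form an open, path-connected set. So on a small neighbourhood of $C$, the map $P\mapsto R_0(P,\pi_C)$ is homotopic in $GL(H)$ to the constant identity matrix. Using these homotopies with cutoff functions, we obtain a continuous $G:K\to GL(H)$ which equals $R_0(P,\pi_C)$ on a neighbourhood $U_C$ of each cyclic $C$. The $U_C$ can be taken disjoint. If $K$ has no cyclic member, take $G$ to be the identity.

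Let $\Lambda_P$ be the Moore–Penrose left inverse of $O_P|_H$, and put
$$g'_P(u)=\tfrac1m(1,\dots,1)^T+\varepsilon\,G(P)\Lambda_Pe_u .$$
For sufficiently small $\varepsilon>0$ this is a soft partition for every $P\in K$, and $R_0(P,g'_P)=\varepsilon G(P)$.

On $U_C$ put $g_P=(1-\chi(P))g'_P+\chi(P)\pi_C$, where $\chi$ is a cutoff function supported in $U_C$ and equal to 1 near $C$. Elsewhere put $g_P=g'_P$. Then $R_0(P,g_P)$ is always a positive multiple of $G(P)$.

By compactness, there is $\eta>0$ such that every matrix within entrywise distance $2\eta$ of some $R(P,g_P)$ is regular.

*Step 2: one soft partition.* Metrize the topology by
$$d(P,Q)=\sum_u(2s)^{-|u|}\,|P[u]-Q[u]| .$$
For $w\in\Sigma^k$, let $f_w[u]$ be the number of occurrences of $u$ in $w$, divided by $k$. Choose $\hat P_w\in K$ nearest to $f_w$, so that $d(\hat P_w,P)\le2d(f_w,P)$ for all $P\in K$. I claim that for every $\delta>0$,
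$$\sup_{P\in K}P\big[\{w\in\Sigma^k\mid d(\hat P_w,P)>\delta\}\big]\longrightarrow0\qquad(k\to\infty). \tag{2}$$

Fix a word $u$. Let $a_k(P)$ be the $L^1(P)$ distance between $P[u]$ and the $k$-step ergodic average of the indicator of its cylinder. The function $a_k$ is continuous, it tends pointwise to 0 by the ergodic theorem, and $ka_k$ is subadditive.

Given $\varepsilon'>0$, cover $K$ by finitely many open sets, on each of which some $a_i$ is below $\varepsilon'$. On such a set, subadditivity gives $a_k\le\varepsilon'+i/k$. Hence $a_k\to0$ uniformly on $K$. The ergodic average differs from $f_w[u]$ by at most $|u|/k$, so (2) follows on summing over $u$.

Now define a soft partition of $\Sigma^k$ by
$$h_k(w)=g_{\hat P_w}(w_1\dots w_{m-1}).$$
By (1), (2) and the uniform continuity of $P\mapsto g_P$, we have $R(P,h_k)-R(P,g_P)\to0$ uniformly on $K$.

*Step 3: rounding.* Draw the labels $\pi(w)$ independently, with distributions $h_k(w)$. It remains to show that for large $k$, with positive probability,
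$$\text{all entries of }R(P,\pi)-R(P,h_k)\text{ are at most }\eta\text{ in modulus, for all }P\in K. \tag{3}$$

Choose $\delta$ such that $g_Q=\pi_C$ whenever $C$ is cyclic and $d(Q,C)\le2\delta$. Suppose $d(P,C)<\delta$. Then rounding changes nothing at words with $d(\hat P_w,P)\le\delta$. By (1) and (2), these processes satisfy (3) for large $k$, whatever the outcome.

The remaining processes form a compact set $K'$ of atomless processes. For each of them, $\max_{w\in\Sigma^k}P[w]$ decreases to 0. By Dini's theorem the convergence is uniform on $K'$. The entries of $O_P\tau_w(P)e_i$ are bounded by $c_1P[w]$, and $O_P$ has a uniformly bounded left inverse. Consequently
$$\theta_k=\max\{\|\tau_w(P)\|\;:\;P\in K',\ w\in\Sigma^k\}$$
tends to 0. This sequence is submultiplicative, so it decays exponentially. With (1), we obtain constants $c_2$ and $\theta<1$ such that
$$\sum_{w\in\Sigma^k}\nu_{P,e_i}[w]^2\le c_2\theta^k\qquad(P\in K').$$
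By Hoeffding's inequality, a given entry in (3), at a given $P\in K'$, exceeds $\eta/2$ in modulus with probability at most $2\exp(-\eta^2/(2c_2\theta^k))$.

On a bounded set of operator tuples, the map $(\tau_a)\mapsto(\sigma\tau_we_i)_{w\in\Sigma^k}$ is Lipschitz into $\ell^1$ with constant at most $c_3^k$. Hence there are at most $c_4^k$ processes in $K'$ such that each $P\in K'$ has one of them, $Q$, with
$$\sum_{w\in\Sigma^k}|\nu_{P,e_i}[w]-\nu_{Q,e_i}[w]|\le\eta/2\qquad\text{for all } i.$$
A union bound over these processes and the $m^2$ entries proves (3), since the failure probability for one entry is doubly exponentially small. □

The construction shows that any finitely many ergodic processes of equal dimension have common characteristic events. So does any contractible compact family of them, because vector bundles over such a space are trivial.

Ergodicity cannot be omitted. Take three letters, and the three equal mixtures of two distinct constant sequences. These processes have dimension 2, and as a finite set they have a continuous normal form. But a partition into two events gives the same label to two of the three constant sequences, and fails for their mixture.

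## 4 A short list for all ergodic processes

Proposition 3 does not apply to $\mathrm{Erg}$ itself, which need not be compact, and it gives no bound on the word length. Both gaps can be closed for random partitions. We first show that an atomless process has many disjoint sets of informative words. Then we treat one process, and finally all processes together.

### 4.1 Separating sets of words

A set of words *separates* $F_P$ if no nonzero member of $F_P$ vanishes on all its words.

**Proposition 4** *Let $P\in\mathrm{Stat}$, $r\geq1$ and $k\ge2m^2r+m-1$. Then $\Sigma^k$ contains $2^r$ pairwise disjoint sets, each separating $F_P$.*

**Proof.** Put $L=2m^2$. Call $B\subseteq\Sigma^L$ *faithful* if no nonzero $\nu\in F_P$ satisfies $t_w\nu=0$ for all $w\in B$. The full set $\Sigma^L$ is faithful. Selecting words which successively reduce the common kernel gives a faithful set $B_1$ with at most $m$ words. We show that its complement $B_2$ is also faithful.

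Assume that a nonzero $\nu\in F_P$ has $t_w\nu=0$ for all $w\in B_2$. Call a word $u$ *live* if $t_u\nu\ne0$. Prefixes of live words are live, and every live word has a live extension by one letter. So the number of live words of length $i$ is nondecreasing in $i$. It starts at 1 and is at most $m$ for $i=L$. Therefore it is constant over some $2m$ consecutive steps.

Let $u$ be a live word at the start of this stretch. It has exactly one live extension $ub_1\dots b_{2m}$. Thus $\mu_0=t_u\nu$ is concentrated on the cylinder of $b_1\dots b_{2m}$. By prop. 1(1) its mass is nonzero, and we normalize it to 1.

For $j=0,\dots,m$, the measure $\mu_j=t_{b_1\dots b_j}\mu_0$ has mass 1 and is concentrated on the cylinder of $b_{j+1}\dots b_{j+m-1}$. Its values on $\Sigma^{m-1}$ therefore form a standard unit vector. These $m+1$ unit vectors lie in a space of dimension $m$, so two of them coincide. By prop. 1(1), $\mu_i=\mu_j$ for some $i<j$.

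With $v=b_{i+1}\dots b_j$, this says $t_v\mu_i=\mu_i$. Hence $\mu_i[v^p]=1$ for all $p$, and $\mu_i$ has an atom at $v^\infty$. This is impossible, since the operators $t_a$ preserve $F_P$. So $B_2$ is faithful.

The $2^r$ concatenations $B_{i_1}\cdots B_{i_r}\Sigma^{k-rL}$, with $i_1,\dots,i_r\in\{1,2\}$, are disjoint. By faithfulness and prop. 1(1), each separates $F_P$. □

### 4.2 One random partition

Atoms must receive distinct labels, which is better arranged in advance than left to chance. Let $\mathrm{Per}$ be the set of periodic sequences of period at most $m$. It has at most $2s^m$ members, and they have distinct prefixes of length $k$ when $k\ge m^2$.

**Definition 3** *Let $Y\subseteq\mathrm{Per}$ and $h:Y\to\{1,\dots,m\}$. An $h$-*random *partition of $\Sigma^k$, $k\geq m^2$, gives the label $h(\omega)$ to the prefix of each $\omega\in Y$. It labels all other words independently and uniformly. A process $P\in\mathrm{Stat}$ is $h$-*admissible *if $Z_P\subseteq Y$ and $h$ is injective on $Z_P$.*

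For $Y=\emptyset$, we get uniformly random partitions and atomless processes.

**Proposition 5** *Let $r$ be an integer with $2^r\ge4s^m$, and let $k\ge2m^2r+m-1$. For each $h$-admissible $P$, an $h$-random partition of $\Sigma^k$ fails to be characteristic with probability at most $2m^2\,2^{-r/2}$.*

**Proof.** If $P$ has atoms, let $j_0$ be the label of one of them, let $J$ be the set of labels not given to atoms, and put $F=F_P$. Otherwise put $j_0=m$, $J=\{1,\dots,m-1\}$ and $F=F_P\cap\ker\sigma$.

In both cases $|J|=\dim F$. By prop. 1(3), the partition is characteristic if the functionals $\varphi_j(\nu)=\nu[A_j]$, $j\in J$, are linearly independent on $F$.

Of the separating sets from prop. 4, at least $2^{r-1}$ contain no word with a prescribed label. From these, form $g=\lfloor2^{r-1}/m^2\rfloor$ disjoint groups of $m^2$ sets each.

Fix $j\in J$. Let $D$ be the set of unprescribed words with label $j$ or $j_0$. Each unprescribed word belongs to $D$ independently, with probability $2/m$. Call a group *good* if its words in $D$ separate $F_P$.

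To estimate the chance of this, inspect the sets of a group in turn. As long as the words of $D$ found so far have a nonzero common kernel in $F_P$, the next set contains a word which would reduce that kernel. This word lies in $D$ with probability $2/m$. At most $m$ reductions are needed, and the mean waiting time for $m$ such successes is $m^2/2$. By Markov's inequality, a group is good with probability at least $1/2$. The number $G$ of good groups therefore dominates a binomial variable with parameters $g$ and $1/2$.

Condition on $D$ and on all labels outside $D$. This determines the $\varphi_i$ with $i\in J$, $i<j$. Choose a nonzero $\nu\in F$ annihilated by them. Then
$$\varphi_j(\nu)=\text{const}+\sum_{w\in D}\xi_w\,\nu[w],$$
where the $\xi_w$ are independent fair bits and at least $G$ coefficients $\nu[w]$ are nonzero.

Erdős's form of the Littlewood–Offord lemma [2] states that such a sum takes any given value with probability at most $\binom{G}{\lfloor G/2\rfloor}2^{-G}\le(G+1)^{-1/2}$. So $\varphi_j$ lies in the span of its predecessors with probability at most
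$$\mathbb E\,(G+1)^{-1/2}\le\Big(\mathbb E\frac1{G+1}\Big)^{1/2}\le\Big(\frac2{g+1}\Big)^{1/2}\le2m\,2^{-r/2}.$$
Summing over $j\in J$ finishes the proof. □

### 4.3 All processes at once

**Proposition 6** *Put*
$$n=(s-1)m^2+1,\qquad k=60\,m^2n\,\lceil\log_2(sm)\rceil .$$
*For every $h$, a list of $n$ independent $h$-random partitions of $\Sigma^k$ covers all $h$-admissible processes with probability at least $1-(sm)^{-3n}$. In particular:*

1. *With this probability, $n$ uniformly random partitions of $\Sigma^k$ cover all atomless processes in $\mathrm{Stat}$.*
2. *$N(\mathrm{Erg})\le(s-1)m^2+1$.*

**Proof.** Put $r=20n\lceil\log_2(sm)\rceil$. Then $k=3m^2r$, and prop. 5 applies.

Let $X$ be the affine space of tuples $(\tau_a)$ of complex $m\times m$ matrices with $\sigma\sum_a\tau_a=\sigma$. Its dimension is $sm^2-m$. Call a point of $X$ *relevant* if it is the operator tuple of an $m$-dimensional OOM of some $h$-admissible process.

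For a partition $\pi$, the polynomial
$$D_\pi(\tau)=\det\Big(\sum_{w\in A_j}\sigma\tau_we_i\Big)_{j,i}$$
has degree at most $mk$. At a relevant point, it is nonzero exactly when $\pi$ is characteristic for the corresponding process.

Let $V_t$ be the common zero set of the polynomials belonging to the first $t$ partitions, with $V_0=X$. Bézout's inequality [3] says that the common zero set of $t$ polynomials of degree at most $d$ has at most $d^t$ irreducible components. Thus $V_t$ has at most $(mk)^t$ components.

From each component containing a relevant point, select one such point. By prop. 5, the next polynomial is nonzero at all selected points, except with probability at most $(mk)^t\,2m^2\,2^{-r/2}$.

We have $mk\le60s^2m^6\le(sm)^7$ and $2nm^2\le(sm)^7$. So the probability of an exception for some $t=0,\dots,n-1$ is at most
$$2nm^2(mk)^{n-1}2^{-r/2}\le(sm)^{7n}(sm)^{-10n}=(sm)^{-3n}.$$

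Suppose no exception occurs. A component of $V_{t+1}$ containing a relevant point lies in a component of $V_t$ containing that point. The new polynomial does not vanish identically on the latter, so the dimension drops. By induction, each component of $V_n$ containing a relevant point has dimension at most
$$sm^2-m-n=m^2-m-1. \tag{4}$$

Assume that $V_n$ contains a relevant point $\tau$. The group $\Gamma=\{\varrho\in GL_m(\mathbb C)\mid\sigma\varrho=\sigma\}$ is irreducible of dimension $m^2-m$. It acts on $X$ by conjugation. It preserves $V_n$, because $D_\pi(\varrho\tau\varrho^{-1})=D_\pi(\tau)/\det\varrho$.

If $\varrho$ fixes $\tau$, then $\sigma\tau_w\varrho=\sigma\tau_w$ for all $w$. These rows span $\mathbb C^m$, so $\varrho$ is the identity. The orbit of $\tau$ is therefore an irreducible subset of $V_n$ of dimension $m^2-m$, contradicting (4). Hence the list covers all $h$-admissible processes.

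For (1), take $Y=\emptyset$. For (2), let $Y$ consist of the sequences of least period $m$, and let $h$ label each of their orbits bijectively. Every ergodic process is atomless or cyclic, and hence $h$-admissible. □

## 5 Why the list cannot be much shorter

The upper bound counts parameters. This alone does not suggest that it is close to the truth, since over the real numbers a single determinant may be nonzero on a family of large dimension. A matching order of growth comes from a family whose state bundle is sufficiently twisted.

I use the following published result [4, 5]. Let $\mathrm{Gr}$ be the Grassmannian of $2\alpha$-planes in $\mathbb R^{2\alpha+2\beta}$, where $\alpha,\beta\ge1$. Its rational cohomology ring is
$$\mathbb Q[p_1,\dots,p_\alpha,\bar p_1,\dots,\bar p_\beta]\,\big/\,\big((1+p_1+\dots+p_\alpha)(1+\bar p_1+\dots+\bar p_\beta)=1\big),$$
where the $p_i$ are the Pontryagin classes of the tautological bundle $\gamma$.

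This is also the presentation, by Chern classes, of the cohomology of the Grassmannian of $\alpha$-planes in $\mathbb C^{\alpha+\beta}$. There the first Chern class is, up to sign, the hyperplane class of the Plücker embedding. Its top power is nonzero, and therefore
$$p_1(\gamma)^{\alpha\beta}\ne0. \tag{5}$$

**Proposition 7** *For $m>40$, there is a compact family $K\subset\mathrm{Erg}$ of hidden Markov processes with*
$$N(K)>\frac{(s-1)\,m\,(m-40)}{100}.$$

**Proof.** Name two of the letters 0 and 1. Put
$$\ell=\lceil2m/5\rceil,\qquad b=m-2\ell-5,\qquad I=\{1,\dots,\ell\}\times(\Sigma\setminus\{0\}),$$
and
$$\alpha=\lfloor b/2\rfloor,\qquad\beta=\lfloor(|I|-1-b)/2\rfloor .$$
Since $m/5-7\le b\le m/5-5$, we get
$$\alpha\ge\frac{m-40}{10},\qquad\beta\ge\frac{(s-1)(\ell-b-2)}2\ge\frac{(s-1)m}{10}. \tag{6}$$

Let $\mathbf 1\in\mathbb R^I$ be the all-ones vector. Inside $\mathbf 1^\perp$, fix mutually orthogonal subspaces $W$ and $W'$ of dimensions $2\alpha+2\beta$ and $b-2\alpha$. Regard $\mathrm{Gr}$ as the space of $2\alpha$-planes $U\subset W$. Let $\Pi_U$ be the orthogonal projector onto $U\oplus W'$, and put
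$$Q_U=|I|^{-2}\big(\mathbf 1\mathbf 1^T+\tfrac12\Pi_U\big).$$
This matrix has positive entries summing to 1. Its row space is $S_U=U\oplus W'\oplus\mathbb R\mathbf 1$, of dimension $b+1$.

Concatenate independent blocks of the form
$$111\,0^i\,c\,d\,0^j,$$
where $((i,c),(j,d))\in I\times I$ is drawn with probability $Q_U(i,c;j,d)$. Let $P_U$ be the stationary version of this process. It is a function of the irreducible finite Markov chain which records the current block and the position in it. So it is an ergodic hidden Markov process, and it depends continuously on $U$.

We now compute its state space. Let $\rho$ be the law of the sequence started at the beginning of a block. Write $v\nu$ for the image of a measure $\nu$ under prefixing the word $v$. Define
$$\begin{aligned}
\rho_j&=0^j\rho &&(0\le j\le\ell),\\
\mu_x&=\textstyle\sum_{(j,d)\in I}x(j,d)\,(d\rho_j)&&(x\in S_U),\\
\lambda_i&=t_{111\,0^i}\,\rho&&(0\le i\le\ell),\\
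\kappa_1&=t_1\rho,\qquad\kappa_2=t_{11}\rho .
\end{aligned}$$
The nonzero transitions are
$$t_0\rho_j=\rho_{j-1}\ \ (j\geq1),\qquad t_1\rho_0=\kappa_1,\qquad t_1\kappa_1=\kappa_2,\qquad t_1\kappa_2=\lambda_0,$$
$$t_0\lambda_i=\lambda_{i+1}\ \ (i<\ell),\qquad t_c\lambda_i=\mu_{Q_U(i,c;\,\cdot)}\ \ (i\ge1),\qquad t_d\mu_x=\sum_{j=1}^{\ell}x(j,d)\rho_j,$$
where $c,d\neq0$. The span of these measures is thus invariant under all $t_a$. It contains $P_U$, as one sees by conditioning on the position within the first block. So it contains $E_{P_U}$.

Conversely, $111$ occurs only at the beginning of a block. Hence $t_{111}P_U$ is a positive multiple of $\lambda_0$. The transitions now show that $E_{P_U}$ contains all $\lambda_i$ and all $\mu_x$. It therefore contains $t_1\mu_{\mathbf 1}=\rho_1+\dots+\rho_\ell$. Applying $t_0^\ell,t_0^{\ell-1},\dots,t_0^0$ to this sum yields $\rho_0,\rho_1,\dots,\rho_\ell$ in turn. Finally, $\rho_0$ yields $\kappa_1$ and $\kappa_2$.

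To check linear independence, count the nonzero letters preceding the first occurrence of $111$. The count is $0,1,2,3,4$ under $\rho_j,\mu_x,\lambda_i,\kappa_2,\kappa_1$, respectively, so these five classes are mutually singular. The $\rho_j$ are mutually singular, and $x\mapsto\mu_x$ is injective. The longest initial run of zeros charged by $\lambda_i$ has length exactly $\ell-i$, so the $\lambda_i$ are independent as well. Thus
$$\dim E_{P_U}=(\ell+1)+(b+1)+(\ell+1)+2=m .$$

All these measures depend continuously on $U$. The pullback of $\mathcal E$ to $\mathrm{Gr}$ is therefore the direct sum of a trivial bundle and a copy of $\gamma$, embedded by $x\mapsto\mu_x$.

Suppose that $t$ partitions cover $K=\{P_U\mid U\in\mathrm{Gr}\}$. They give open sets $O_1,\dots,O_t$ covering $\mathrm{Gr}$, over each of which this pullback is trivial. Pontryagin classes are unchanged by adding a trivial bundle, so $p_1(\gamma)$ vanishes on each $O_i$.

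Hence $p_1(\gamma)$ lifts to each relative group $H^4(\mathrm{Gr},O_i;\mathbb Q)$. The product of the lifts lies in $H^{4t}(\mathrm{Gr},\mathrm{Gr};\mathbb Q)=0$, and so $p_1(\gamma)^t=0$. By (5), $t>\alpha\beta$, and (6) gives the claim. □

Thus a list of $O(sm^2)$ random partitions is optimal up to a constant factor for atomless processes of dimension $m>40$. Neither longer words nor a cleverer choice of events can improve the order.

## 6 Dropping ergodicity

A mixture of periodic orbits is covered only if all its atoms receive different labels. Different mixtures can share orbits, and their requirements then conflict. This turns out to determine the leading term of $\ln N(\mathrm{Stat})$. For the lower bound we need a counting fact, proved in the manner of the entropy arguments for permanents (cf. [6]).

**Proposition 8** *Consider $M$ subsets of size $\ell$, with repetitions allowed, of a set of size $q\ell$. At most $(M/q)^q$ choices of $q$ of these subsets partition the set.*

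**Proof.** Call such a choice a matching, and suppose there are $T>0$ matchings. Let $x_e$ be the fraction of them containing the subset $e$. Then $\sum_ex_e=q$, and $\sum_{e\ni v}x_e=1$ for every point $v$.

Repeatedly take the first uncovered point $v$ and select a subset $e\ni v$ with probability $x_e$, stopping if an overlap occurs. A given matching $\mathcal M$ is produced with probability $\prod_{e\in\mathcal M}x_e$. By the inequality of arithmetic and geometric means, and then by convexity of $x\ln x$,
$$1\ge\sum_{\mathcal M}\prod_{e\in\mathcal M}x_e\ge T\exp\Big(\sum_ex_e\ln x_e\Big)\ge T\,(q/M)^q.\qquad\square$$

**Proposition 9** *For fixed $s\geq2$ and $m\to\infty$,*
$$\ln N(\mathrm{Stat})=(1+o(1))\,\frac m{\log_sm}.$$

**Proof.** *Lower bound.* Put $\ell=\lceil\log_s(m\ln m)\rceil$, and write $m=q\ell+r$ with $0\le r<\ell$. The number $M$ of orbits of least period $\ell$ is at least $(s^\ell-2s^{\ell/2})/\ell$. Therefore $M/q\to\infty$.

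If $r>0$, fix one orbit of least period $r$. For each choice of $q$ orbits of period $\ell$, take the uniform measure on these orbits together with the fixed one. By prop. 1, this gives $\binom Mq$ processes of dimension $m$. A partition is characteristic for one of them exactly when it gives distinct labels to the prefixes of its $m$ atoms.

A partition which covers any of these processes uses $r$ distinct labels on the fixed orbit. The label sets of the $q$ chosen orbits must then partition the other $q\ell$ labels. Apply prop. 8 to those orbits which receive $\ell$ distinct labels among the latter. It shows that the partition covers at most $(M/q)^q$ of our processes. Hence
$$N(\mathrm{Stat})\ge\frac{\binom Mq}{(M/q)^q}\ge\frac{q^q}{q!}\Big(1-\frac qM\Big)^q=e^{(1-o(1))q},$$
and $q=(1+o(1))\,m/\log_sm$.

*Upper bound.* By props. 1(3) and 6, it suffices to find a small family of maps $h:\mathrm{Per}\to\{1,\dots,m\}$ with the following property. Every union $Z$ of periodic orbits with $|Z|\le m$ is labelled injectively by one of them. Each map then contributes $(s-1)m^2+1$ partitions.

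There are at most $(2s)^m$ such sets $Z$, since each is specified by a sequence of nonempty words of total length at most $m$. Let the *type* of $Z$ be $(q_1,\dots,q_m)$, where $q_\ell$ counts its orbits of period $\ell$. Types are partitions of integers at most $m$, so there are $e^{O(\sqrt m)}$ of them.

Put $\ell_0=\lfloor\log_sm-2\log_s\log_sm\rfloor$, and count separately the orbits of period at most $\ell_0$ and the others. For large $m$, every type that occurs satisfies
$$\sum_\ell q_\ell\le q^*:=2s^{\ell_0}+\frac m{\ell_0}=(1+o(1))\,\frac m{\log_sm}.$$

Fix a type. For each $\ell$, reserve $q_\ell$ blocks of $\ell$ labels, with all blocks disjoint. If $q_\ell>0$, send each orbit of period $\ell$ bijectively onto one of these blocks, chosen independently and uniformly. Label the remaining orbits arbitrarily.

A given $Z$ of this type is labelled injectively with probability
$$\prod_{\ell:\,q_\ell>0}\frac{q_\ell!}{q_\ell^{\,q_\ell}}\ge e^{-q^*}.$$
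By a union bound, $\lceil e^{q^*}(m\ln(2s)+1)\rceil$ independent maps serve all sets of this type with positive probability. Multiplying by the number of types and by $(s-1)m^2+1$ gives $N(\mathrm{Stat})\le e^{(1+o(1))q^*}$. □

## 7 Discussion

The interpretable OOMs of [1] cannot in general be made into a single normal form. On compact ergodic families, however, they need no more separate choices than arbitrary continuous normal forms do. For all ergodic processes together, $(s-1)m^2+1$ choices suffice.

These statements also concern the learning equation $\tau_a=W_aV^{-1}$ of [1, 7]. Its matrix $V$ is regular only if the chosen events are characteristic. By prop. 7, any list of at most $(s-1)m(m-40)/100$ partitions leaves an ergodic hidden Markov process for which every such $V$ is singular, whatever test words are used. By prop. 6, a list of the same order of size avoids this for every ergodic process of the given dimension.

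Later learning methods replace events by real matrices computed from the data [8], or assume a rank condition for the statistics they use [9]. I know of no earlier study of how many fixed sets of characteristic events are needed.

The closest predecessor is Hazewinkel's work on linear input–output systems [10], which shows that continuous canonical forms generally fail to exist when there are several inputs and outputs. Proposition 2 is an obstruction of that kind. Proposition 3 adds a converse specific to processes: in the compact ergodic case, the topological obstruction is the only one.

A second relative is the theory of lossless rank condensers [11, 12]. It provides $m(d-m)+1$ linear maps such that each $m$-dimensional subspace of a $d$-dimensional space is mapped isomorphically by one of them. Applied directly to our state spaces, with $d=s^{m-1}$, this gives exponentially many maps, and they are not given by events.

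Several techniques are borrowed:

- Replacing soft partitions of an atomless space by ordinary ones goes back to Dvoretzky, Wald and Wolfowitz [13].
- The sampling argument in prop. 5 follows Karger's treatment of disjoint bases in matroids [14].
- Cutting down dimensions with random tests, under the control of Bézout's inequality, is in the tradition of Heintz and Schnorr [15].
- The cup product argument in prop. 7 is the standard lower bound for the Schwarz genus [16].
- Section 6 is a shift-invariant version of the perfect hashing problem of Fredman and Komlós [17].

The results concern exact regularity. They give no bound on the conditioning of $V$, and hence no sample size guarantee. Three questions remain open:

1. Does $N(\mathrm{Erg})/((s-1)m^2)$ converge as $m\to\infty$, and to what value? The present bounds leave a factor of about 100.
2. Can a covering list of size $O(sm^2)$ be given explicitly, with labels computable in polynomial time?
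3. How short can the words in such a list be? The length in prop. 6 is sufficient, but I have no matching lower bound.
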